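# Almost Convexity and Uniform Approximation by Solutions of Elliptic Equations

Claude

*Autonomous unpublished manuscript*

We study uniform approximation by the smooth solutions of a nonlinear second-order elliptic equation, on compact subsets of a bounded domain in $R^d$, $d\ge2$, with smooth connected boundary. If the solutions obey the comparison principle, the first-order optimality condition is sufficient. Best approximations with nonzero error are then unique, and they are characterized by a topological condition that does not depend on the equation.

For Euler–Lagrange equations of first-order integrands (smooth if $d\ge3$, analytic if $d=2$) we prove a converse. Near a given solution, the first-order condition is sufficient for all targets if and only if the solution is stable or a point transformation makes the equation linear near it. For $\Delta u=g(x,u)$, with the same regularity, sufficiency holds globally if and only if the comparison principle holds or $g$ is affine in $u$.

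## 1. Introduction

Let $\Omega$ be a bounded domain in $R^d$, $d\ge 2$, and let $M$ be the set of all $u\in C^\infty(\bar\Omega)$ with

$$F[u]:=F(x,u,\nabla u,\nabla^2u)=0. \tag{1.1}$$

Given a compact set $I\subset\Omega$ and $f\in C(I)$, we want to minimize the maximum norm $\|f-u\|_I$ over $u\in M$. We make two standing assumptions.

(a) $\Omega$ is *simple*, by which we mean a bounded domain with connected $C^\infty$ boundary. Thus $R^d\setminus\bar\Omega$ is connected.

(b) $F(x,z,p,H)$ is $C^\infty$ for $x\in\bar\Omega$ and all $z,p,H$, and $\partial F/\partial H$ is positive definite.

Neighborhoods in $M$, and hence local best approximations, refer to the norm of $C^2(\bar\Omega)$. We put

$$L_uh=-\frac{d}{d\varepsilon}F[u+\varepsilon h]\Big|_{\varepsilon=0},\qquad T_u=\{h\in C^\infty(\bar\Omega):L_uh=0\}.$$

By Lemma 2.1 below, $T_u$ is the tangent cone of $M$ at $u$. Let

$$E_\pm=\{x\in I: f(x)-u(x)=\pm\|f-u\|_I\}.$$

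The first-order condition, or local Kolmogorov criterion, is

$$\min_{x\in E_+\cup E_-}(f(x)-u(x))\,h(x)\le0\qquad\text{for all } h\in T_u. \tag{1.2}$$

DEFINITION. A set $N\subset M$ is *almost convex on $I$* if, whenever $u,v\in N$ and $v-u$ has no zero on a compact set $K\subset I$, there is an $h\in T_u$ with $(v-u)h>0$ on $K$.

This is the almost-convex property of Krabs [11] for the functionals $u\mapsto\pm u(x)$. The following theorem is essentially contained in [4, 10, 11]. We include the proof because one of its formulas is needed later.

THEOREM 1.1. *Every local best approximation satisfies* (1.2). *A set $N\subset M$ is almost convex on $I$ if and only if, for every $f\in C(I)$, each $u\in N$ satisfying* (1.2) *is a best approximation from $N$.*

*Proof.* If $h$ violates (1.2), a curve in $M$ with tangent $h$ lowers the error. If $v$ is better than $u$, then $v-u$ has the sign of $f-u$ on $E_+\cup E_-$, so almost convexity provides such an $h$.

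Conversely, let $v-u$ have no zero on the compact set $K\ne\emptyset$. Put

$$f=u+\rho\,\frac{v-u}{|v-u|+\operatorname{dist}(\cdot,K)},\qquad \rho>\|v-u\|_I. \tag{1.3}$$

Then $E_\pm=K\cap\{\pm(v-u)>0\}$ and $\|f-v\|_I<\rho=\|f-u\|_I$. If (1.2) is sufficient, it must fail at $u$, and this gives the required $h$. ∎

The question raised in [10, 11] is how far this property extends. The examples given there are linear, generalized rational and exponential families. The first two lead to quasiconvex problems. The third rests on counting zeros, and by Mairhuber's theorem [14] that method is confined to one variable. We show that in several variables the following condition can take its place.

DEFINITION. $M$ obeys the *comparison principle* if, for $u,v\in M$ and open $D\Subset\Omega$, the inequality $u\le v$ on $\partial D$ implies $u\le v$ in $D$. A solution $u$ is *stable* if the principal Dirichlet eigenvalue of $L_u$ on $\Omega$ is nonnegative, and *unstable* otherwise.

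The comparison principle holds, for instance, if $F_z\le0$.

In Section 2 we show that the comparison principle implies almost convexity and, when the error is nonzero, uniqueness and an analogue of the alternation theorem (Theorem 2.4). Existence of best approximations is not asserted.

Section 3 contains the main result (Theorem 3.4). It concerns Euler–Lagrange equations of first-order integrands, assumed analytic if $d=2$. Near an unstable solution, almost convexity holds only when the equation is a linear one written in other coordinates. In every other case there are strict local best approximations that are not global.

In Section 4, under the same regularity assumption, we determine all semilinear equations and all equations of prescribed mean curvature for which $M$ is almost convex on every compact subset of $\Omega$.

## 2. Necessary and Sufficient Conditions for Best Approximations

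Let $L=-a_{ij}\partial_i\partial_j+\cdots$ be a linear elliptic operator with smooth real coefficients on $\bar\Omega$, extended to an elliptic operator on $R^d$. Solutions of $Lh=0$ in $C^\infty(\bar\Omega)$ are called *global*. We write $\lambda(L,G)$ for the principal Dirichlet eigenvalue on a smooth domain $G$, and call a positive eigenfunction a *ground state*. We use four classical facts.

(F1) [2, 7] The eigenvalue decreases strictly as $G$ grows, and it is positive if $G$ has small volume. It varies continuously with the coefficients and under $C^2$ deformations of $G$, as does the normalized ground state. The gradient of the ground state does not vanish on $\partial G$. One has $\lambda(L,G)>0$ if and only if $L\varphi\ge0$ for some $\varphi>0$ on $\bar G$. In that case one can arrange either $L\varphi=0$ or $L\varphi>0$, and the maximum principle holds on every open subset of $G$.

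(F2) [1, 7] A solution on a domain that vanishes on an open subset vanishes identically. By the strong maximum principle, the same holds if it vanishes at a point and does not change sign near that point.

(F3) [13, 15] If $K\subset\bar\Omega$ is compact and $R^d\setminus K$ is connected, every solution defined near $K$ is a limit of global solutions in each $C^r(K)$.

(F4) On a smooth bounded domain, $L$ has a linear right inverse $R$ that is bounded from $C^{r,1/2}$ to $C^{r+2,1/2}$ for every $r$, and the functions $R\gamma$ have smooth boundary values. Indeed, the Dirichlet problem is Fredholm. By (F2), a nonzero solution of the homogeneous adjoint problem has a normal derivative that is not identically zero. So finitely many smooth boundary data remove the cokernel.

For $u,v\in M$, the difference $v-u$ is annihilated by the elliptic operator $L_{u,v}=\int_0^1L_{u+t(v-u)}\,dt$.

LEMMA 2.1. (i) *Let $u\in M$. For small $h$ in a finite-dimensional subspace of $T_u$ there are solutions*

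$$u_h=u+h+R\gamma_h\in M,\qquad \gamma_h=O(|h|^2),$$

*which depend smoothly on $h$ in $C^{2,1/2}(\bar\Omega)$.*

(ii) *Let $N\subset M$ be open. Then the set of $1$-jets $(x,v(x),\nabla v(x))$ with $x\in\Omega$, $v\in N$, is open. For each such $x$ and $v$, some other element of $N$ has the same $1$-jet at $x$ and a different Hessian there.*

*Proof.* (i) Apply the implicit function theorem to $F[u+h+R\gamma]=0$, with $\gamma\in C^{0,1/2}$. The resulting solutions have smooth boundary values, so they are smooth on $\bar\Omega$.

(ii) Rescale a small ball about $x$ to unit size. The rescaled operator $L_v$ tends to its principal part frozen at $x$. Take a basis of the polynomial solutions of degree at most two of the frozen operator, and solve the rescaled Dirichlet problem with their boundary values. These solutions converge in $C^2$ to the polynomials. By counting dimensions, the $2$-jets at $x$ of local solutions fill the hyperplane $L_vh(x)=0$. By (F3), so do the $2$-jets of $T_v$.

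Since $d\ge2$, we can choose a subspace of $T_v$ of dimension $d+2$ which maps injectively to $2$-jets and onto $1$-jets. Both assertions follow from (i) and the submersion theorem. ∎

DEFINITION. A simple domain $D\Subset\Omega$ is *critical* if $\lambda(L,D)=0$. It is *nodal* if, in addition, its ground state is the restriction of a global solution.

LEMMA 2.2. (i) *Let $D_0\Subset\Omega$ be simple with $\lambda(L,D_0)<0$, and let $x_0\in\Omega$. Some diffeomorphism with compact support in $\Omega\setminus\{x_0\}$ maps $D_0$ onto a critical domain.*

(ii) *Let $D\Subset\Omega$ be simple, and let $k$ be a smooth function on $\bar\Omega$ with $Lk=0$ in $D$. Then $k$ is a limit in $C^3(\bar D)$ of global solutions $k_j$. If $D$ is critical and $k|_D$ is its ground state, the $k_j$ can be chosen as ground states of nodal domains $D_j$, with $\partial D_j\to\partial D$ in $C^3$ and $\|k_j-k\|_{C^3(\bar D_j)}\to0$.*

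*Proof.* (i) Choose finitely many disjoint closed balls in the connected set $\Omega\setminus\{x_0\}$ which fill all but a small part of its volume. A compactly supported isotopy of that set shrinks the balls and moves them into $\Omega\setminus\bar D_0$. The inverse isotopy deforms $D_0$ into a domain of small volume. By (F1) the eigenvalue passes through zero.

(ii) Let $D^\delta$ be the closed $\delta$-neighborhood of $D$. Take a cutoff $\chi_\delta$ equal to $1$ on $D^{2\delta}$, supported in $D^{3\delta}$, with $r$th derivatives $O(\delta^{-r})$. Since $Lk$ vanishes to infinite order on $\bar D$, each $C^r$ norm of $\chi_\delta Lk$ decays faster than any power of $\delta$. The function $k-R(\chi_\delta Lk)$ is a solution near $D^\delta$. By (F3) there is a global solution within $o(\delta)$ of $k$ in $C^3(D^\delta)$.

If $k$ is the ground state, then $\nabla k\ne0$ on $\partial D$. So the zero set of this global solution in $D^\delta$ is a small normal graph over $\partial D$. The solution is positive inside that graph, which therefore bounds a nodal domain. ∎

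We say that a compact set $K$ *encloses* a point if the point lies in a bounded component of $R^d\setminus K$. If $K\subset\bar G$ with $G$ simple, all such components lie in $G$.

LEMMA 2.3. *Let $G\subset\Omega$ be simple, and let $L$ have a positive solution $\varphi$ near $\bar G$. Let $K_+,K_-\subset\bar G$ be disjoint compact sets, neither of which encloses a point of the other. Then some global solution is positive on $K_+$ and negative on $K_-$.*

*Proof.* Let $\hat K_\pm$ consist of $K_\pm$ and the points it encloses. These two sets are disjoint. Otherwise two bounded components $B_\pm$ of $R^d\setminus K_\pm$ would meet. The nonempty boundary of $B_+\cap B_-$ would then lie in $(K_+\cap\bar B_-)\cup(K_-\cap\bar B_+)$, which is empty.

The complements of $\hat K_+$ and $\hat K_-$ are connected open sets covering $R^d$. By the Mayer–Vietoris sequence their intersection is connected. Now apply (F3) to the function equal to $\pm\varphi$ near $\hat K_\pm$. ∎

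THEOREM 2.4. *Let $M$ obey the comparison principle, and let $I\subset\Omega$ be compact. Then $M$ is almost convex on $I$. For $f\in C(I)$ and $u\in M$ with $\|f-u\|_I>0$, the following are equivalent:*

(i) *$u$ is a best approximation;*

(ii) *$u$ satisfies* (1.2);

(iii) *one of the sets $E_+,E_-$ encloses a point of the other;*

(iv) *$u$ is the only best approximation.*

*If $F_z\le0$, all this holds for every compact $I\subset\bar\Omega$.*

*Proof.* We first show that every $u\in M$ is stable. Otherwise Lemma 2.2 gives a nodal domain $D$ with ground state $h\in T_u$. This function is positive in $D$ and negative on the boundary of a slightly larger domain. Then $u$ and $u_{\varepsilon h}$ violate the comparison principle for small $\varepsilon>0$.

Choose a simple $G$ with $I\subset G\Subset\Omega$. By (F1), $L_u$ has a positive solution near $\bar G$. Hence (ii) implies (iii) by Lemma 2.3.

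Assume (iii), say $x_0\in E_-$ lies in a bounded component $D$ of $R^d\setminus E_+$. Let $v\in M$ satisfy $\|f-v\|_I\le\|f-u\|_I$. Then $v\ge u$ on $E_+\supset\partial D$, and $v(x_0)\le u(x_0)$. By comparison, $v\ge u$ in $D$, with equality at $x_0$. Applying (F2) to $L_{u,v}$ gives $v=u$, which proves (iv).

Clearly (iv) implies (i). Theorem 1.1 shows that (i) implies (ii), and also gives almost convexity.

If $F_z\le0$, every $L_{u,v}$ satisfies the maximum principle on $\Omega$ itself. Also $\lambda(L_u,\cdot)>0$ on a domain slightly larger than $\Omega$. The argument then applies with $G=\Omega$. ∎

*Remark.* The connectedness of $\partial\Omega$ cannot be dropped. On the shell $1<|x|<3$ put $v(x)=|x|-r(x/|x|)$, where $r$ is smooth, close to $2$ and not analytic. Let $\chi$ be smooth, with $\chi=0$ near $0$ and $\chi=1$ on $[1,\infty)$. The equation

$$\Delta u=\chi(|\nabla u|^2)\,\Delta v$$

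has $F_z=0$, and both $0$ and $v$ solve it.

Almost convexity would give harmonic functions $h_j$ with the sign of $v$ on compact sets exhausting $\{v\ne0\}$. Normalize them by $h_j(x_+)-h_j(x_-)=1$, where $\pm v(x_\pm)>0$. Harnack's inequality bounds them locally on each side of $\{v=0\}$, and the maximum principle bounds them in between. A subsequence converges to a harmonic function $h\not\equiv0$ with $hv\ge0$. By Hopf's lemma, $\{v=0\}$ is a regular level set of $h$. It is therefore analytic, a contradiction.

## 3. The Range of Applicability

From now on we add a third assumption.

(c) $F[u]=\operatorname{div}W_p(x,u,\nabla u)-W_z(x,u,\nabla u)$, where $W$ is $C^\infty$ and $a=W_{pp}$ is positive definite. If $d=2$, then $W$ is real analytic for $x\in\Omega$.

For $d=2$ the solutions are then analytic in $\Omega$. We write $a(q,q')=a_{ij}q_iq_j'$ and $J_D(v)=\int_DW(x,v,\nabla v)\,dx$. The linearized operators have the symmetric form $L=-\operatorname{div}(a\nabla\,\cdot)+c$.

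DEFINITION. The equation is *linearizable along $u\in M$* if the following holds for every domain $G\Subset\Omega$. There are a linear elliptic operator $L_0$ and a diffeomorphism $\Theta$, from a neighborhood of the graph of $u$ over $\bar G$ into $R^d\times R$, with $\Theta(x,u(x))=(x,0)$. A locally defined smooth function $v$, sufficiently close to $u$ in $C^1$, solves (1.1) exactly when $\Theta$ maps its graph, locally, to the graph of a solution of $L_0V=0$.

The first lemma produces local minima that are not global.

LEMMA 3.1. *Let $v,w\in M$, and let $D$ be an open subset of a smooth domain $G\Subset\Omega$ with $\lambda(L_v,G)>0$. Suppose $w-v$ has one strict sign on $\partial D$ and the opposite sign at some $x_1\in D$. Then for every compact $I\subset\Omega$ containing $\bar D$ there is an $f\in C(I)$ for which $v$ is a strict local best approximation, although $w$ is better.*

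*Proof.* Use (1.3) for the pair $v,w$, with $K=\partial D\cup\{x_1\}$. Choose $\varphi>0$ with $L_v\varphi>0$ on $\bar G$. For $v'\in M$ near $v$ we still have $L_{v,v'}\varphi>0$, so $v'-v$ obeys the maximum principle on $D$. As in the proof of Theorem 2.4, $\|f-v'\|_I\le\|f-v\|_I$ then forces $v'=v$. ∎

Let $C(x,h,q)$ be a cubic form in $(h,q)\in R\times R^d$ with smooth real coefficients. We call $C$ *null on $G$*, with respect to $L$, if

$$\int_DC(x,h,\nabla h)\,dx=0 \tag{3.1}$$

for every critical domain $D\Subset G$ and its ground state $h$. The *third variation* at $v\in M$ is the form

$$C_v(x,h,q)=\frac{d^3}{dt^3}W(x,v+th,\nabla v+tq)\Big|_{t=0}.$$

LEMMA 3.2. *Let $G\Subset\Omega$ be simple and $N\subset M$ open. Suppose that, for every $f\in C(\bar G)$, each strict local best approximation in $N$ is a best approximation from $N$. Then for every $v\in N$ the form $C_v$ is null on $G$ with respect to $L_v$.*

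*Proof.* By Lemma 2.2(ii) it suffices to consider a nodal domain $D\Subset G$ with ground state $h\in T_v$. Let $Q$ be the integral (3.1) for $C_v$. Since $h=0$ on $\partial D$,

$$Q=-\int_Dh\,F''[v](h,h)\,dx.$$

Put $w_\varepsilon=(v_{\varepsilon h}-v)/\varepsilon$, so that $w_\varepsilon=h+O(\varepsilon)$ in $C^2$. Expanding the equation gives, uniformly,

$$L_vw_\varepsilon=\tfrac12\varepsilon F''[v](h,h)+O(\varepsilon^2).$$

The set $\{w_\varepsilon>0\}$ has a smooth component $D_\varepsilon$ converging to $D$. Its ground state $\varphi_\varepsilon$, suitably normalized, converges to $h$ in $L^2$. Green's formula yields

$$\lambda(L_v,D_\varepsilon)\int_{D_\varepsilon}\varphi_\varepsilon w_\varepsilon
=\int_{D_\varepsilon}\varphi_\varepsilon L_vw_\varepsilon=-\tfrac12\varepsilon Q+o(\varepsilon).$$

Suppose $Q\ne0$, and fix a small $\varepsilon$ with $\varepsilon Q<0$. Then $v_{\varepsilon h}\in N$ and $\lambda(L_v,D_\varepsilon)>0$. For small $\delta>0$, the component $D'$ of $\{w_\varepsilon>-\delta\}$ containing $D_\varepsilon$ is a smooth domain $D'\Subset G$, and its eigenvalue is still positive. Lemma 3.1, applied to $v$, $v_{\varepsilon h}$ and $D'$, contradicts the hypothesis. ∎

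Condition (3.1) is nonlocal. The next lemma turns it into a pointwise condition.

LEMMA 3.3. *Let $L=-\operatorname{div}(a\nabla\,\cdot)+c$ have smooth coefficients on the closure of a simple domain $G$, with $\lambda(L,G)<0$. Let*

$$C=\sum_{l=0}^mh^{3-l}C_l(x,q)$$

*be null on $G$, where $C_l$ is homogeneous of degree $l$ in $q$. If $d=2$, assume that all coefficients are analytic in $G$. If $m=2$ or $m=3$, then $C_m(x,q)$ is divisible by $a(q,q)$ for every $x\in G$. If $m=0$, then $C_0=0$.*

*Proof.* We use the linear results of Section 2 with $G$ in place of $\Omega$.

*Step 1: an identity on the boundary.* Let $D$ be nodal, with ground state $h$ and boundary $\Sigma$. Let $k_1,\dots,k_4$ be real global solutions. For small $t\in R^4$, the function $h_t=h+\sum t_jk_j$ is the ground state of a critical domain near $D$. Hence, on a small fixed neighborhood $U$ of $\bar D$,

$$\sum_l\int_U(h_t)_+^{3-l}\,C_l(x,\nabla h_t)\,dx=0,$$

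where $s_+^0$ is the Heaviside function.

Since $\nabla h\ne0$ on $\Sigma$, we may differentiate in the sense of distributions, once in each $t_j$. The $(4-l)$th derivative of $s_+^{3-l}$ is $(3-l)!\,\delta$, and $C_l$ survives at most $l$ differentiations. At $t=0$ we get

$$\sum_{l\le m}(3-l)!\sum_{\substack{S\subset\{1,2,3,4\}\\|S|\le l}}\int_U\delta^{(l-|S|)}(h)\,\Big(\prod_{j\notin S}k_j\Big)\,\partial_q^{|S|}C_l(x,\nabla h)[\nabla k_j:j\in S]\,dx=0. \tag{3.2}$$

Each term is an integral over $\Sigma$ in which the $k_j$ carry at most $l$ derivatives in total. By multilinearity and Lemma 2.2(ii), the identity holds for all complex solutions $k_j\in C^\infty(\bar D)$.

*Step 2: oscillating solutions.* Let $\theta$ be a smooth real function with $d\theta\ne0$ on a piece of $\Sigma$, and let $\chi$ be a real cutoff supported in that piece. Let $\tau$ be the covector that restricts to $d\theta$ on $\Sigma$ and satisfies $a(\tau,\nabla h)=0$. Put

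$$\zeta=i\tau-\sigma\nabla h,\qquad\text{with }\sigma>0\text{ chosen so that }a(\zeta,\zeta)=0. \tag{3.3}$$

Consider the eikonal and transport equations

$$a(\nabla\phi,\nabla\phi)=0,\qquad 2a(\nabla\phi,\nabla b_r)+\operatorname{div}(a\nabla\phi)\,b_r=Lb_{r-1},\qquad b_{-1}=0.$$

On $\Sigma$ we prescribe $\phi=i\theta$, $\nabla\phi=\zeta$, $b_0=\chi$, and $b_r=0$ for $r>0$. Since $a(\zeta,\nabla h)\ne0$, all normal Taylor coefficients are determined recursively. Borel's lemma gives smooth functions that solve the equations to infinite order on $\Sigma$. We support the $b_r$ in a small collar, where $\operatorname{Re}\phi\le-c_0h$ inside $D$ for some $c_0>0$.

As $\mu\to+\infty$, it follows that $L\big(e^{\mu\phi}\sum_{r\le4}\mu^{-r}b_r\big)\to0$ in $C^2(\bar D)$. By (F4) there are exact solutions

$$k^\mu=e^{\mu\phi}\sum_{r\le4}\mu^{-r}b_r+o(1)\qquad\text{in }C^3(\bar D).$$

In (3.2) take $k_1=k_2=k_3=k^\mu$ and $k_4=\overline{k^{3\mu}}$. The phases have gradients $\zeta_1=\zeta_2=\zeta_3=\zeta$ and $\zeta_4=3\bar\zeta$. Their sum vanishes on $\Sigma$, and $\sum\zeta_j=-s\nabla h$ with $s=6\sigma$. So each derivative on $\delta$ contributes the factor $\mu s$ to leading order.

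Regard $C_m$ as a linear functional on the $m$th symmetric power of $\mathbb C^d$, and let $e_r$ be the elementary symmetric polynomials in $\zeta_1,\dots,\zeta_4$. Dividing (3.2) by $\mu^m$ and passing to the limit, we obtain

$$\int_\Sigma\chi^4\,C_m\Big(\sum_{r=0}^m\frac{m!}{(m-r)!}(-e_1)^{m-r}e_r\Big)\frac{dS}{|\nabla h|}=0.$$

For $m=0,2,3$ the inner sum equals, respectively,

$$1,\qquad -e_1^2+2e_2=-\sum_j\zeta_j^2,\qquad 2e_1^3-6e_1e_2+6e_3=2\sum_j\zeta_j^3.$$

The cutoff $\chi$ is arbitrary. So $C_0=0$ on $\Sigma$ if $m=0$. For $m=2,3$ we get

$$3\,C_m(x,\zeta)+3^m\,\overline{C_m(x,\zeta)}=0,$$

and hence $C_m(x,\zeta)=0$ for all $\zeta$ of the form (3.3). By Lemma 2.2(ii), these conclusions hold on the boundary of every critical domain.

*Step 3: reaching every point and direction.* Let $d\ge3$, $x_0\in G$, and let $n\ne0$ be a covector. Choose a simple $G'\Subset G$ with $\lambda(L,G')<0$, and a smooth arc in $G$ from a point $y\in\partial G'$ to $x_0$. The arc has capacity zero. Hence the quadratic form of $L$ is negative on some test function in $G'$ that vanishes on a thin connected neighborhood $B$ of the arc.

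A diffeomorphism supported in $B$ carries $y$ to $x_0$, and the inner conormal of $G'$ at $y$ to the direction $n$. The image of $G'$ contains $G'\setminus B$, so its eigenvalue is negative. Lemma 2.2(i) now gives a critical domain whose boundary passes through $x_0$ with inner conormal $n$.

Every complex $\zeta\ne0$ with $a(\zeta,\zeta)=0$ has the form (3.3) when $n=-\operatorname{Re}\zeta$. Thus $C_m(x_0,\cdot)$ vanishes on the complex zero set of the square-free polynomial $a(q,q)$, and is divisible by it. For $m=0$ we get $C_0(x_0)=0$.

If $d=2$, a point has capacity zero, so the same argument works for all $x_0$ in a small disc $B$ about $y$. The conclusion says that the trace-free part of $C_m$ with respect to $a$ vanishes. By analyticity it extends from $B$ to $G$. ∎

THEOREM 3.4. *Assume* (a)–(c), *and let $u\in M$. The following are equivalent:*

(i) *For every compact $I\subset\Omega$, some neighborhood of $u$ in $M$ is almost convex on $I$.*

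(ii) *For every compact $I\subset\Omega$ there is an open neighborhood $N$ of $u$ such that, for all $f\in C(I)$, every strict local best approximation in $N$ is a best approximation from $N$.*

(iii) *The solution $u$ is stable, or the equation is linearizable along $u$.*

*Proof.* Theorem 1.1 shows that (i) implies (ii).

Assume (ii), and let $u$ be unstable. Take any simple $G\Subset\Omega$ large enough that $\lambda(L_u,G)<0$. By Lemma 3.2, for all $v$ in an open neighborhood $N$ of $u$,

$$\lambda(L_v,G)<0\quad\text{and}\quad C_v\text{ is null on }G. \tag{3.4}$$

This remains true if we shrink $G$ slightly and then shrink $N$. We shall do so finitely many times without comment. Let $\mathcal U$ be the open set of $1$-jets of elements of $N$ over $G$.

*Step 1: third derivatives in $p$.* We have

$$C_v=W_{ppp}(q,q,q)+3hW_{ppz}(q,q)+(\text{terms of degree}\le1\text{ in }q).$$

By Lemma 3.3 with $m=3$, there is a vector $\xi(x,z,p)$ on $\mathcal U$ with

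$$W_{p_ip_jp_k}=a_{ij}\xi_k+a_{jk}\xi_i+a_{ki}\xi_j. \tag{3.5}$$

Contraction with $a^{-1}$ shows that $\xi$ is smooth, and analytic if $W$ is.

Put $\eta_{kl}=\partial\xi_k/\partial p_l-\xi_k\xi_l$. Differentiate (3.5) in $p_l$ and use (3.5) again. This shows that $a_{ij}\eta_{kl}+a_{jk}\eta_{il}+a_{ki}\eta_{jl}$ differs from $W_{p_ip_jp_kp_l}$ by a totally symmetric tensor. It is therefore symmetric in $k,l$. Contracting this symmetry relation over $i,j$ shows that $\eta$ is symmetric. Contracting it over $j,k$ then shows that $\eta$ is a multiple of $a$. Thus, for a scalar function $\kappa$,

$$\partial\xi_k/\partial p_l=\xi_k\xi_l+\kappa a_{kl}. \tag{3.6}$$

*Step 2: $\kappa$ vanishes.* Evaluate $a$ and $\xi$ along $v\in N$, so that $x$-derivatives below are total derivatives. Let $h$ be the ground state of a critical domain $D\Subset G$, and write $q=\nabla h$. Multiply $L_vh=0$ by $2h\,\xi\cdot q$ and integrate by parts. The factor $h$ removes all boundary terms, and we find

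$$\int_D(\xi\cdot q)\,a(q,q)=\int_D\big(h\,B(q)-2ch^2\,\xi\cdot q\big),$$

where

$$B(q)=(\operatorname{div}\xi)\,a(q,q)+(\xi\cdot\nabla a)(q,q)-2(aq)_j(\partial_j\xi_k)\,q_k.$$

By (3.5), the part of $C_v$ that is cubic in $q$ equals $3(\xi\cdot q)a(q,q)$. Replacing it by means of this identity gives a null form of degree at most two in $q$. By Lemma 3.3, $W_{ppz}(q,q)+B(q)$ is a multiple of $a(q,q)$.

We now collect the terms of $B$ that contain $H=\nabla^2v$, modulo $a(q,q)$. By (3.5), the second term of $B$ contributes $2(\xi\cdot q)H(aq,\xi)$. By (3.6), the third contributes $-2(\xi\cdot q)H(aq,\xi)-2\kappa H(aq,aq)$. The total is $-2\kappa H(aq,aq)$. All other terms depend only on the $1$-jet of $v$.

By Lemma 2.1(ii), each jet in $\mathcal U$ belongs to two solutions in $N$ whose Hessians differ by some $H'\ne0$. Subtracting the two conditions shows that $\kappa H'$ is a multiple of $a^{-1}$. The equation gives $\operatorname{tr}(aH')=0$, so this multiple is zero. Hence

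$$\kappa=0\quad\text{on }\mathcal U. \tag{3.7}$$

*Step 3: change of coordinates.* For $(x,z)$ near the graph of $u$, put

$$p^0=\nabla u(x),\qquad \xi^0=\xi(x,z,p^0),\qquad \ell=1-\xi^0\cdot(p-p^0).$$

Integrating (3.6) along rays from $p^0$ gives $\xi=\xi^0/\ell$. Then (3.5) says that $(\ell W)_{ppp}=0$. So, near $p^0$, the function $\ell W$ is a quadratic form in the covector $(-p,1)$.

The vector field $Y=(\xi^0,1+\xi^0\cdot p^0)$ satisfies $(-p,1)\cdot Y=\ell$. In particular it is transverse to the graph of $u$. Define $\Theta=(X,Z)$ by letting $\Theta^{-1}(X,Z)$ be the point reached from $(X,u(X))$ by following $Y$ for time $Z$.

A graph with slope $p$ is carried to a graph with slope $P$. If $j$ is the Jacobian of $x\mapsto X$ along the graph, then

$$j\,(-P,1)=\operatorname{cof}(D\Theta)\,(-p,1).$$

Pairing this with $D\Theta\,Y=(0,1)$ gives $j=\ell\det D\Theta$. The transformed integrand is therefore

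$$\tilde W=W/j=(\det D\Theta)\,\ell W/j^2,$$

which is a quadratic polynomial in $P$.

Property (3.4) survives such a change of coordinates, with $G$ replaced by its image under $x\mapsto X(x,v(x))$. To see this, note that variations $v_t$ of $v$ fixed on $\partial D$ correspond to variations fixed on the boundary of the image of $D$, with the same value of the integral. Thus solutions, second variations, critical domains and their ground states correspond. If $\dot v_0=h$ is the ground state of a critical domain $D$, then

$$\frac{d^3}{dt^3}J_D(v_t)\Big|_{t=0}=J_D'''(h,h,h)+3J_D''(h,\ddot v_0)+J_D'(\dddot v_0)=J_D'''(h,h,h).$$

So the integral in (3.1) is preserved as well. If $W$ is analytic, so are $\Theta$ and the substitution in the next step.

*Step 4: the remaining nonlinearity.* In the new coordinates $u=0$ and

$$\tilde W=\tfrac12\tilde a(X,Z)(P,P)+\beta(X,Z)\cdot P+\beta_0(X,Z).$$

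The third variation has degree at most two in $q$, with leading part $3h\,\tilde a_Z(q,q)$. The graphs of the transformed solutions cover a neighborhood of $Z=0$. By Lemma 3.3, $\tilde a_Z$ is a multiple of $\tilde a$ there. Hence $\tilde a=\omega(X,Z)^2a^0(X)$ with $\omega>0$.

Take $\int_0^Z\omega(X,s)\,ds$ as the new variable $Z$. The integrand keeps the form above, now with $\tilde a=a^0(X)$. The term $\beta(X,V)\cdot\nabla V$ is a divergence plus a function of $(X,V)$. Up to a divergence, which does not affect variations with fixed boundary values,

$$\tilde W=\tfrac12a^0(X)(P,P)+\Gamma(X,Z).$$

Its third variation is $\Gamma_{ZZZ}h^3$. Lemma 3.3 with $m=0$ gives $\Gamma_{ZZZ}=0$ near $Z=0$. Since $V=0$ is a solution, the equation has become

$$-\operatorname{div}(a^0\nabla V)+\Gamma_{ZZ}(X,0)\,V=0.$$

The domain $G$ was arbitrarily large, so (iii) holds.

*Step 5:* (iii) *implies* (i). Choose simple domains with $I\subset G\Subset G'\Subset\Omega$. Let $v,w\in M$ be near $u$, and let $w-v$ have no zero on the compact set $K\subset I$.

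Suppose $u$ is stable. Choose $\varphi>0$ with $L_u\varphi>0$ on $\bar G'$. The same inequality holds for $L_v$ and $L_{v,w}$. By the maximum principle for $L_{v,w}$, neither of the sets $K\cap\{\pm(w-v)>0\}$ encloses a point of the other. Lemma 2.3, applied to $L_v$, gives the required $h$.

Suppose instead that $\Theta=(X,Z)$ linearizes the equation over $G'$. We may assume $Z_z>0$. Let $V_0,V_1$ be the transforms of $v,w$, and put $V_t=(1-t)V_0+tV_1$. The function

$$z\mapsto Z(x,z)-V_t(X(x,z))$$

has positive derivative near $z=u(x)$. Its zero $v_t(x)$ solves (1.1) near $\bar G$, with $v_0=v$ and $v_1=w$. Both $\dot v_0(x)$ and $w(x)-v(x)$ have the sign of $(V_1-V_0)(X(x,v(x)))$. Since $L_v\dot v_0=0$ near $\bar G$, (F3) gives the required $h\in T_v$. ∎

## 4. Application to Semilinear Equations and Prescribed Mean Curvature

We keep assumptions (a)–(c) and consider three global statements.

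(A) $M$ is almost convex on every compact $I\subset\Omega$. Equivalently, (1.2) is sufficient for all such $I$ and all $f\in C(I)$.

(B) For all such $I$ and $f$, every strict local best approximation is a best approximation.

(C) $M$ obeys the comparison principle.

THEOREM 4.1. (C) *implies* (A), *and* (A) *implies* (B). *If* (B) *holds and* (C) *fails, then $M$ contains unstable solutions, and the equation is linearizable along each of them.*

*Proof.* The two implications follow from Theorems 2.4 and 1.1.

Suppose (C) fails, so that $v\le u$ on $\partial D$ but $v(x_1)>u(x_1)$ for some $x_1\in D\Subset\Omega$. Suppose also that every solution is stable. By (F1) and (F3), some $h\in T_u$ is positive on $\bar D$. For small $\varepsilon>0$, the function $v-u_{\varepsilon h}$ is negative on $\partial D$ and positive at $x_1$. Since $u_{\varepsilon h}$ is stable, Lemma 3.1 contradicts (B). So unstable solutions exist, and Theorem 3.4 applies to each of them. ∎

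THEOREM 4.2. *Let* (1.1) *be the equation $\Delta u=g(x,u)$, with $g$ smooth, and analytic if $d=2$. Then* (A) *and* (B) *are equivalent. They hold if and only if* (C) *holds or $g$ is affine in $u$.*

*Proof.* If $g$ is affine, then $h=v-u$ proves (A). By Theorem 4.1, it remains to show that $g$ is affine if (B) holds and there is an unstable solution $u$.

The third variation at $v$ is $g_{zz}(x,v)h^3$. By Lemmas 3.2 and 3.3,

$$g_{zz}(x,v(x))=0\quad\text{on }\Omega\text{ for every unstable }v\in M. \tag{4.1}$$

Fix $h\in T_u$. The set of all $t$ with $u+th\in M$ and $L_{u+th}=L_u$ is closed and contains $0$. We show that it is open.

Let $v=u+th$ for such a $t$. For small $\varepsilon$, the solutions $v_{\varepsilon h}=v+\varepsilon h+R\gamma_{\varepsilon h}$ are unstable. By (4.1), $g_z(x,v_{\varepsilon h}(x))$ does not depend on $\varepsilon$, so they all have the linearization $L_u$. Differentiating the equation gives

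$$0=L_u\,\partial_\varepsilon v_{\varepsilon h}=\partial_\varepsilon\gamma_{\varepsilon h}.$$

Hence $v_{\varepsilon h}=v+\varepsilon h$, which proves openness.

Thus (4.1) applies to $u+th$ for every real $t$. For each $x\in\Omega$ we can choose $h\in T_u$ with $h(x)\ne0$. Therefore $g_{zz}\equiv0$. ∎

For example, $-\Delta u=\nu(u-u^3)$ with $\nu>0$ has property (A) exactly when $\nu\le\lambda(-\Delta,\Omega)$. In that range every $L_{u,v}$ obeys the maximum principle on relatively compact subdomains. For larger $\nu$ the solution $0$ is unstable, so (C) fails.

For equations of prescribed mean curvature the linear alternative does not occur.

THEOREM 4.3. *Let $W=A(x,z,p)+\beta(x,z)\cdot p+\beta_0(x,z)$, where $A$ is the area integrand for graphs in a Riemannian metric on $\bar\Omega\times R$. Let all data be smooth, and analytic if $d=2$. Then* (A), (B) *and* (C) *are equivalent. The conditions of Theorem 3.4 hold at $u$ if and only if $u$ is stable.*

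*Proof.* The function $A^2$ is quadratic in $p$. Differentiating it three times gives (3.5) with $\xi=-A_p/A$. Then (3.6) holds with $\kappa=-1/A\ne0$. By (3.7), condition (ii) of Theorem 3.4 fails at every unstable solution. The assertions now follow from Theorems 3.4 and 4.1. ∎

For harmonic functions, the characterization by enclosure goes back to Burchard [5] and to Hayman, Kershaw and Lyons [8]. Theorem 2.4 carries the combination of the maximum principle with Runge approximation from that linear case to nonlinear equations. It is a counterpart, in several variables, of the finite-dimensional theory of Haar manifolds of Wulbert [18] and Braess [3].

The choice of norm matters. Pighin [17] found semilinear elliptic boundary control problems with quadratic cost and several minimizers. Christof and Hafemeyer [6] showed that, in uniformly convex and uniformly smooth norms, every weakly continuous nonaffine control-to-state map leads to nonuniqueness for some desired state and control.

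We know of no earlier converse like Theorems 3.4 and 4.2. Two tools in Lemma 3.3 come from inverse problems: oscillating solutions concentrated at the boundary (Kohn and Vogelius [9]) and repeated linearization (see [12]). The computation leading from (3.5) to (3.6) is the one behind the Maschke–Pick–Berwald characterization of quadrics [16]. We have not settled the converse for nonvariational equations or for nonanalytic integrands in the plane, nor the classification on domains with disconnected boundary.

## References

1. N. Aronszajn, A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order, *J. Math. Pures Appl.* **36** (1957), 235–249.
2. H. Berestycki, L. Nirenberg and S. R. S. Varadhan, The principal eigenvalue and maximum principle for second-order elliptic operators in general domains, *Comm. Pure Appl. Math.* **47** (1994), 47–92.
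3. D. Braess, "Nonlinear Approximation Theory," Springer, Berlin, 1986.
4. B. Brosowski and R. Wegmann, Charakterisierung bester Approximationen in normierten Vektorräumen, *J. Approximation Theory* **3** (1970), 369–397.
5. H. G. Burchard, Best uniform harmonic approximation, *in* "Approximation Theory II," Academic Press, New York, 1976.
6. C. Christof and D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.
7. D. Gilbarg and N. S. Trudinger, "Elliptic Partial Differential Equations of Second Order," 2nd ed., Springer, Berlin, 1983.
8. W. K. Hayman, D. Kershaw and T. J. Lyons, The best harmonic approximant to a continuous function, *in* "Anniversary Volume on Approximation Theory and Functional Analysis," Birkhäuser, Basel, 1984.
9. R. Kohn and M. Vogelius, Determining conductivity by boundary measurements, *Comm. Pure Appl. Math.* **37** (1984), 289–298.
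10. W. Krabs, Über die Reichweite des lokalen Kolmogoroff-Kriteriums bei der nichtlinearen gleichmäßigen Approximation, *J. Approximation Theory* **2** (1969), 258–264.
11. W. Krabs, Nonlinear optimization and approximation, *J. Approximation Theory* **9** (1973), 316–326.
12. M. Lassas, T. Liimatainen, Y.-H. Lin and M. Salo, Inverse problems for elliptic equations with power type nonlinearities, *J. Math. Pures Appl.* **145** (2021), 44–82.
13. P. D. Lax, A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations, *Comm. Pure Appl. Math.* **9** (1956), 747–766.
14. J. C. Mairhuber, On Haar's theorem concerning Chebychev approximation problems having unique solutions, *Proc. Amer. Math. Soc.* **7** (1956), 609–615.
15. B. Malgrange, Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution, *Ann. Inst. Fourier* **6** (1956), 271–355.
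16. K. Nomizu and T. Sasaki, "Affine Differential Geometry," Cambridge University Press, Cambridge, 1994.
17. D. Pighin, Nonuniqueness of minimizers for semilinear optimal control problems, arXiv:2002.04485.
18. D. Wulbert, Uniqueness and differential characterization of approximations from manifolds of functions, *Bull. Amer. Math. Soc.* **77** (1971), 88–91.
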